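\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DD}{\mathbf{D}}

\begin{document}

\title{Competition Among Many Wireless Service Providers:\\ A Sharp Interference Threshold for Price Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ service providers, each pricing one access point (AP) on a shared band, with linear cross-AP interference and users in Wardrop equilibrium. Zhang and Zhang introduced this game and analyzed its prices for $N=2$. Let $\rho$ be the largest total interference that an AP receives or causes, relative to its own congestion. For $\rho<1$ and any differentiable concave inverse demand, we identify the only price vector that can be a pure equilibrium. We prove that it is one if $N\ge9$, if $N=2$, or if interference is reciprocal. In particular, reciprocal weak interference gives a unique equilibrium for every $N$. The threshold is sharp. For every $\varepsilon>0$ and $N\ge3$, there are markets with weak interference, linear demand and $\rho\le1+\varepsilon$ that have no pure equilibrium. With $N$ part of the input, deciding existence in this class is NP-hard, already for constant inverse demand. For $\rho<1$, existence is left open only for non-reciprocal markets with $3\le N\le8$ and steep demand.
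\end{abstract}

\section{\textsc{Introduction}}

When several service providers (SPs) share a band, the price set by one of them affects the others twice: it moves users between access points (APs), and it changes the interference that those users generate. Before such a market can be compared with a monopoly, one has to know whether its prices can settle at all.

For wired networks, where the delay on a link depends only on its own flow, pure price equilibria are known to exist under linear delays \cite{HTW,AO}. Later models add a band on which all users suffer the same congestion \cite{NZBHV}, or study congestion spillovers under quantity competition \cite{PS}. Zhang and Zhang \cite{ZZ} formulated price competition with an arbitrary interference matrix. They proved that the users' equilibrium is unique under linear demand and \emph{weak} interference, meaning that what each AP receives and what it causes sum to less than $2$. They described the general oligopoly problem as intractable, and analyzed prices for two APs with linear demand.

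A new difficulty appears with three APs. If AP$_3$ raises its price, its neighbor AP$_2$ gains users, and their interference takes users away from AP$_1$. Rivals can therefore be complements. A price increase can drive a rival out, and a rival's exit or entry can put a convex kink in the deviator's demand, so first-order conditions do not certify an equilibrium. The closest general results avoid this situation. Federgruen and Hu \cite{FH} prove existence for affine demand with exit when products are substitutes. Chen, Jiang and Jasin \cite{CJJ} allow complements, but assume diagonally dominant price sensitivities and demand that is affine without truncation at zero, or jointly concave. None of these hypotheses holds here in general. On the computational side, Hajiaghayi and Shin \cite{HS} prove PPAD-completeness for approximate mixed equilibria of Bertrand networks, a different model with captive buyers.

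In this paper we locate the interference level at which equilibrium breaks down. Let $\rho$ be the largest row or column sum of the interference matrix.
\begin{itemize}
\item For $\rho<1$ and differentiable concave demand, a pure equilibrium exists and is unique if $N\ge9$, if $N=2$, or if the matrix is symmetric (Theorem~\ref{thm:main}). It has a closed form under linear demand. For symmetric matrices, $\rho<1$ is exactly the weak interference condition of \cite{ZZ}.
\item For every $\varepsilon>0$, weak interference with $\rho\le1+\varepsilon$ does not guarantee existence for any $N\ge3$ (Theorem~\ref{thm:three}). Deciding existence in this class is NP-hard, even for constant inverse demand (Theorem~\ref{thm:hard}).
\end{itemize}
The existence proof does not use concavity of profits. It rests on an inequality saying that a heavily loaded AP has cheap neighbors (Lemma~\ref{lem:key}). This inequality lets us bound the users' response to a large deviation without knowing which rivals leave.

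Section~\ref{sec:model} sets up the model, and Section~\ref{sec:we} studies the users' response to prices. Section~\ref{sec:below} treats $\rho<1$ and Section~\ref{sec:above} treats $\rho>1$. Section~\ref{sec:num} gives two examples, and Section~\ref{sec:concl} concludes.

\section{\textsc{System Model}}\label{sec:model}

There are $N\ge2$ APs, each owned by a different SP. AP$_j$ charges $p_j\ge0$, carries flow $x_j\ge0$ and earns $p_jx_j$. Its congestion is $(Kx)_j$, where $K=I+A$ and $A$ is nonnegative with zero diagonal. The entry $A_{jk}$ is the normalized gain from the users of AP$_k$ to AP$_j$, written $\tilde g_{k,j}$ in \cite{ZZ}. Interference is \emph{reciprocal} if $A=A^T$.

The inverse demand $u:[0,\infty)\to\mathbb R$ is differentiable, concave and nonincreasing, with $u(0)>0$. Demand is \emph{linear} if $u(X)=w-sX$ with $s\ge0$. Inequalities and positive parts of vectors are taken coordinatewise, and $e_i$ is the $i$th unit vector.

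\begin{defn}[Wardrop Equilibrium]
A flow vector $x$ is a Wardrop equilibrium (WE) at prices $p$ if
\begin{equation}\label{eq:we}
x=(d\one-p-Ax)^+,\qquad d=u(\one^Tx).
\end{equation}
Thus price plus congestion equals the market disutility $d$ at every used AP, and is at least $d$ at the others.
\end{defn}

\begin{defn}[Interference Level]
Let $r_j=\sum_kA_{jk}$ and $r_j^*=\sum_kA_{kj}$ be the interference that AP$_j$ receives and causes. Interference is \emph{weak} if $r_j+r_j^*<2$ for all $j$. Its \emph{level} is $\rho=\max_j\max\{r_j,r_j^*\}$.
\end{defn}

If $\rho<1$, interference is weak. The converse holds for reciprocal interference. All markets in this paper have weak interference, so the WE is unique by Lemma~\ref{lem:we} below.

\begin{defn}[Oligopoly Equilibrium]
A price vector is an oligopoly equilibrium (OE) if no SP can increase its profit at the WE by changing its own price. Only pure strategies are considered.
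\end{defn}

For $s\ge0$ we write
\[
M=K+s\one\one^T,\qquad D_j=D_j(s)=1/(M^{-1})_{jj},\qquad \DD=\DD(s)=\operatorname{diag}(D_1,\dots,D_N).
\]

\section{\textsc{Wardrop Equilibrium for Users}}\label{sec:we}

\subsection{Existence and Uniqueness}

\begin{lem}[Uniqueness of WE]\label{lem:we}
Under weak interference the WE exists, is unique, and is continuous in $(p,A)$. For linear demand it is jointly continuous in $(p,A,s)$.
\end{lem}
\begin{IEEEproof}
As in \cite{ZZ}, $K+K^T$ is positive definite by Ger\v{s}gorin's theorem. So $x\mapsto Kx+p-u(\one^Tx)\one$ is continuous and strongly monotone on $\mathbb R_+^N$. The complementarity problem of such a map has exactly one solution \cite[Thm.~2.3.3]{FP}, and here that problem is \eqref{eq:we}. Solutions lie in $[0,u(0)]^N$ and limits of solutions are solutions, which gives continuity.
\end{IEEEproof}

From here to the end of Section~\ref{sec:below}, we assume $\rho<1$. This hypothesis passes to $A^T$ and to principal submatrices, and hence so do the estimates below.

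\subsection{Estimates for the Interference Matrix}

For a nonnegative diagonal matrix $\Delta$, the contraction $z\mapsto(I+\Delta)^{-1}(\one-Az)$ maps $[0,1]^N$ into $(0,1]^N$. Hence
\begin{equation}\label{eq:pos}
(K+\Delta)^{-1}\one\in(0,1]^N,\qquad \one^TK^{-1}\one\ge\max\{1,N/2\}.
\end{equation}
For the second claim, put $y=K^{-1}\one$ and note that $N=\sum_k(1+r_k^*)y_k\le2\one^Ty$. For a $1\times1$ matrix, $y=1$.

Fix an AP $i$, and let $R$ be the set of its rivals. For $S\subseteq R$, define vectors $\phi^S,y^S$ supported on $S\cup\{i\}$ by
\[
\phi^S_i=1,\quad y^S_i=0,\qquad (K\phi^S)_j=0,\quad (Ky^S)_j=1\quad(j\in S).
\]
Also define
\begin{align*}
\sigma_S&=(K\phi^S)_i=1-A_{iS}K_{SS}^{-1}A_{Si},& Y_S&=\one^Ty^S,\\
\alpha_S&=1-A_{iS}K_{SS}^{-1}\one,& \alpha_S^*&=\one^T\phi^S=1-\one^TK_{SS}^{-1}A_{Si},\\
c_S&=s\alpha_S^*/(1+sY_S),& \mu_S&=\sigma_S+\alpha_Sc_S .
\end{align*}
The largest entry of $|\phi^S|$ cannot occur in $S$, because $\phi^S_j=-(A\phi^S)_j$ there. So $|\phi^S|\le\one$ and $\sigma_S\ge1-\rho>0$. By \eqref{eq:pos},
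\[
0\le y^S\le\one,\qquad \alpha_S,\alpha_S^*\in(0,1],\qquad c_S\le1\ \text{ if }S\neq\emptyset .
\]
The vector $\psi^S=\phi^S-c_Sy^S$ satisfies $s\one^T\psi^S=c_S$. Hence $M\psi^S$ vanishes on $S$ and equals $\mu_S$ at $i$.

We omit the index $S$ when $S=R$. Then $K\phi=\sigma e_i$ and $M\psi=\mu e_i$, so $\mu=D_i$ and
\begin{equation}\label{eq:psi}
K\psi=D_ie_i-c\one,\qquad -(1+c)\one\le\psi\le\one,\qquad c\le\bar c:=\min\Big\{\frac{s}{1+s},\frac{2}{N-1}\Big\}.
\end{equation}

\begin{lem}[Inverse Estimates]\label{lem:inv}
Let $b_k=(K^{-1})_{kk}$. For all $j,k$:
\begin{enumerate}
\item[(i)] $\sigma\le D_i$ and $|\phi_k|\le\sigma b_k$;
\item[(ii)] $b_k-1\le1/D_k\le b_k$, and $D_k(s)$ is positive, continuous and nondecreasing;
\item[(iii)] $-(1+\bar c)D_i\le D_k\psi_k\le D_i$;
\item[(iv)] $\sum_kA_{jk}\min\{1,D_j/D_k\}\ge1-2D_j$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
We have $\sigma=1/b_i$ and $\phi_k=(K^{-1})_{ki}/b_i$. Applying $|\phi|\le\one$ to both $A$ and $A^T$ gives
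\begin{equation}\label{eq:green}
|(K^{-1})_{ki}|\le\min\{b_i,b_k\}\quad\text{for all } i,k.
\end{equation}
Together with $D_i=\sigma+\alpha c$, this proves (i). The Sherman--Morrison formula gives
\[
\frac1{D_k}=b_k-\frac{s\,(K^{-1}\one)_k(K^{-T}\one)_k}{1+s\one^TK^{-1}\one},
\]
and (ii) follows from \eqref{eq:pos}.

Next, $\psi_k=D_i(M^{-1})_{ki}$. Applied to $A^T$ and AP $k$, \eqref{eq:psi} gives $D_k(M^{-1})_{ki}\in[-1-\bar c,1]$. This proves (iii).

Finally, $(KK^{-1})_{jj}=1$ and \eqref{eq:green} give $\sum_kA_{jk}\min\{b_j,b_k\}\ge b_j-1$. By (ii),
\[
\sum_kA_{jk}\min\{1/D_j,1/D_k\}\ge b_j-2\ge1/D_j-2 .
\]
Multiplying by $D_j$ proves (iv).
\end{IEEEproof}

Part (iv) plays the role of a local form of Foster's identity for resistor networks.

\subsection{The Residual Demand of One Provider}

Fix the rivals' prices. For $t\ge0$ and $d\in\mathbb R$, the contraction principle gives a unique vector $\xi=\xi(t,d)$ with
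\[
\xi_i=t,\qquad \xi_j=(d-p_j-(A\xi)_j)^+\quad(j\in R).
\]
Put $Q(t,d)=d-(K\xi)_i$. Both $\xi$ and $Q$ are continuous and piecewise affine. Where the set of rivals with positive flow is $S$, up to additive constants,
\[
\xi=t\phi^S+dy^S,\qquad \one^T\xi=t\alpha^*_S+dY_S,\qquad Q=-t\sigma_S+d\alpha_S .
\]
So $Q$ decreases in $t$ and increases in $d$. Also, $d-u(\one^T\xi(t,d))$ increases in $d$ at rate at least $1$. It has a unique zero $d(t)$, which is continuous and nonincreasing in $t$. Define
\[
P(t)=Q(t,d(t)).
\]
Then $P$ is continuous and strictly decreasing, and AP$_i$ carries flow $t>0$ exactly when its price is $P(t)$. Thus SP$_i$ maximizes $tP(t)$. For linear demand, $d(t)$ and $P(t)$ are piecewise affine, with slopes $-c_S$ and $-\mu_S$.

We will bound $P$ by the standard method of sub- and supersolutions.

\begin{lem}[Comparison]\label{lem:comp}
Suppose that $\ell_i\le t\le h_i$ and that, for every $j\in R$,
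\[
h_j\ge(d-p_j-(A\ell)_j)^+,\qquad \ell_j\le(d-p_j-(Ah)_j)^+ .
\]
Then $\ell\le\xi(t,d)\le h$, and hence $Q(t,d)\le d-(K\ell)_i$.
\end{lem}
\begin{IEEEproof}
Let $m=\max_k\max\{\xi_k-h_k,\ell_k-\xi_k,0\}$. Coordinate $i$ contributes $0$. For $j\in R$ the hypotheses give $\xi_j-h_j\le\rho m$ and $\ell_j-\xi_j\le\rho m$. So $m=0$.
\end{IEEEproof}

\section{\textsc{Oligopoly Analysis Below the Threshold}}\label{sec:below}

Let $T(s)=\one^T(K+\DD(s))^{-1}\one$.

\begin{thm}[Existence and Uniqueness of OE]\label{thm:main}
Let $\rho<1$, and let $u$ be differentiable, concave and nonincreasing, with $u(0)>0$. The equation $X=u(X)\,T(-u'(X))$ has a unique solution $X^*\ge0$. Put
\[
s=-u'(X^*),\qquad x^*=u(X^*)(K+\DD(s))^{-1}\one,\qquad p^*=\DD(s)x^* .
\]
\begin{enumerate}
\item[(a)] No price vector other than $p^*$ is an OE.
\item[(b)] At $p^*$, no SP gains by raising its price.
\item[(c)] If $A=A^T$, or $N=2$, or $N\ge9$, or $s\le1/3$, then $p^*$ is an OE.
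\end{enumerate}
For linear demand, $p^*=w\,\DD(M+\DD)^{-1}\one$.
\end{thm}

The proof occupies the rest of this section.

\subsection{Uniqueness and Reduction to Linear Demand}

The partial derivative of $\one^T(K+\DD)^{-1}\one$ in $D_j$ is
\[
-((K+\DD)^{-T}\one)_j\,((K+\DD)^{-1}\one)_j,
\]
which is negative by \eqref{eq:pos}. So $T$ is continuous and nonincreasing, with values in $(0,N]$. The function $X/T(-u'(X))-u(X)$ is therefore continuous and strictly increasing, from $-u(0)$ to $+\infty$. Its unique zero is $X^*$, and $u(X^*)>0$. By \eqref{eq:pos}, $x^*>0$, and $x^*$ is the WE at $p^*$. For linear demand, $(K+\DD)x^*=(w-s\one^Tx^*)\one$ gives the closed form.

\begin{IEEEproof}[Proof of (a)]
Whatever the rivals charge, $d(0)>0$. Otherwise $\xi(0,d(0))=0$, and then $d(0)=u(0)>0$. Since $\xi(0,d(0))\le d(0)\one$, we get $P(0)\ge(1-\rho)d(0)>0$. Hence every SP can earn a positive profit, and all flows $x_j$ at an OE are positive.

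Let $X=\one^Tx$. Near $t=x_i$ we have $S=R$, so the implicit function theorem gives $P'(x_i)=-D_i(-u'(X))$. The first-order conditions are $p=\DD x$, with $\DD$ evaluated at $-u'(X)$. With \eqref{eq:we} they give $(K+\DD)x=u(X)\one$. So $X=X^*$ and $p=p^*$.
\end{IEEEproof}

For (b) and (c), replace $u$ by its tangent at $X^*$. The tangent lies above $u$, so $d(t)$ and $P(t)$ can only increase, while $P(x_i^*)$ is unchanged. It therefore suffices to treat linear demand.

Divide all flows, all prices and the demand intercept by $u(X^*)$, and drop the stars. The market disutility becomes $1$, and
\begin{equation}\label{eq:norm}
x_j+p_j+(Ax)_j=1,\qquad p_j=D_jx_j>0\qquad\text{for all }j .
\end{equation}
Write $D=D_i$. We must show that $tP(t)\le Dx_i^2$. By \eqref{eq:psi}, the linear extrapolation is exact as long as it is nonnegative:
\begin{equation}\label{eq:lin}
x-\tau\psi\ge0\quad\Longrightarrow\quad d(x_i-\tau)=1+c\tau,\qquad P(x_i-\tau)=D(x_i+\tau).
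\end{equation}
Such a deviation, for either sign of $\tau$, earns $D(x_i^2-\tau^2)$ and is not profitable.

\subsection{Price Increases}

\begin{lem}[A Loaded AP Has Cheap Neighbors]\label{lem:key}
If $\eta\ge0$ and $x_j\ge\frac12+\eta$, then
\[
\sum_kA_{jk}(\eta-p_k)^+>\eta-p_j .
\]
\end{lem}
\begin{IEEEproof}
Let $\omega_k=\min\{1,D_j/D_k\}$. Then
\[
(\eta-p_k)^+\ge\omega_k(\eta-D_kx_k)\ge\omega_k\eta-D_jx_k .
\]
By Lemma~\ref{lem:inv}(iv), the sum in the statement is at least $\eta-D_j(2\eta+(Ax)_j)$. By \eqref{eq:norm}, $(Ax)_j<1-x_j\le x_j-2\eta$.
\end{IEEEproof}

\begin{lem}[Flow Bounds]\label{lem:flow}
For every $k$, $x_k<3/4$ and $1/4<(1+D_k)x_k\le1$.
\end{lem}
\begin{IEEEproof}
Let $x_j$ be the largest flow and put $\eta=1-x_j\ge0$. For every $k$, $x_k+p_k=1-(Ax)_k\in[\eta,1]$, so $x_k\ge(\eta-p_k)^+$. Hence
\[
\eta-p_j=(Ax)_j\ge\sum_kA_{jk}(\eta-p_k)^+ .
\]
Lemma~\ref{lem:key} now forces $x_j<\frac12+\eta$, that is, $\eta>1/4$.
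\end{IEEEproof}

Set
\[
\beta=\frac1{2+4D},\qquad\text{so that}\qquad 1-2\beta=4\beta D .
\]

\begin{lem}[No Early Exit]\label{lem:exit}
If $0\le\tau\le\min\{\beta,x_i\}$, then $x-\tau\psi\ge0$.
\end{lem}
\begin{IEEEproof}
Suppose not. Then for some $0<\tau<\min\{\beta,x_i\}$, the vector $v=x-\tau\psi$ is nonnegative and $v_m=0$ for some $m\in R$. With $d=1+c\tau$ and $p'=p+\tau De_i$, we have $v+p'+Av=d\one$.

Let $v_j$ be the largest entry of $v$, and put
\[
\eta=d-v_j=p'_j+(Av)_j\ge0 .
\]
Every $k$ satisfies $v_k+p'_k=d-(Av)_k\ge\eta$. Taking $k=m$ and using Lemma~\ref{lem:inv}(iii),
\[
\eta\le p_m=\tau D_m\psi_m\le\tau D<p_i .
\]
Since $\eta\ge p'_j$, it follows that $j\ne i$. It also follows that $v_k\ge(\eta-p_k)^+$ for every $k$, including $k=i$. Therefore
\[
\eta-p_j=(Av)_j\ge\sum_kA_{jk}(\eta-p_k)^+ .
\]
On the other hand, \eqref{eq:psi} gives $x_j=d-\eta+\tau\psi_j\ge1-\eta-\tau$. This is at least $\frac12+\eta$, because $\tau+2\eta\le\tau(1+2D)\le\frac12$. We have contradicted Lemma~\ref{lem:key}.
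\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
By \eqref{eq:lin} and Lemma~\ref{lem:exit}, we need only consider $t=x_i-\tau$ with $\beta<\tau<x_i$. Put
\[
\lambda=\tau-\beta,\qquad v=x-\beta\psi\ge0,\qquad d_0=1+c\beta .
\]

\emph{Step 1: the market disutility.} For $t'\le x_i$ we have $d(t')\ge1$. Some rival must then have positive flow. Otherwise each $j\in R$ would satisfy
\[
0\ge d(t')-p_j-A_{ji}t'\ge1-p_j-(Ax)_j=x_j>0 .
\]
So $c_S\le1$ throughout this range. Hence $d(t)\le d:=d_0+\lambda$ and $P(t)\le Q(t,d)$.

\emph{Step 2: a family of bounds.} Suppose that $f,g\ge0$ satisfy
\begin{equation}\label{eq:fg}
f\le v,\qquad f_i\le\lambda,\qquad g_i=0,\qquad g\le Af,\qquad f_j\le(Ag)_j\quad(j\in R).
\end{equation}
Put
\[
h=v+\lambda(\one-\phi)-f,\qquad \ell=v-\lambda\phi+g .
\]
Then $h\ge0$ and $\ell_i=t\le h_i$. For $j\in R$ we have $v_j=d_0-p_j-(Av)_j$ and $(A\phi)_j=-\phi_j$, so
\begin{align*}
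d-p_j-(A\ell)_j&=v_j+\lambda(1-\phi_j)-(Ag)_j\le h_j,\\
d-p_j-(Ah)_j&=v_j+\lambda(1-r_j-\phi_j)+(Af)_j\ge\ell_j .
\end{align*}
By Lemma~\ref{lem:comp} and $\sigma\le D$,
\[
P(t)\le D(x_i+\beta)+\lambda(1+\sigma)-(Ag)_i\le D(x_i+\tau)+\lambda-(Ag)_i .
\]
Since $tD(x_i+\tau)=Dx_i^2-D\tau^2$, it suffices to find $f,g$ satisfying \eqref{eq:fg} and
\begin{equation}\label{eq:goal}
t\,\big(\lambda-(Ag)_i\big)\le D\tau^2 .
\end{equation}

\emph{Step 3: the case $x_i\le1-\beta$ or $D\ge1/8$.} Take $f=g=0$. Then \eqref{eq:goal} reads
\[
(1+D)\tau^2-(x_i+\beta)\tau+x_i\beta\ge0 .
\]
The discriminant of this quadratic is $(x_i-\beta)^2-4\beta Dx_i=\beta^2-x_i(1-x_i)$. It is nonpositive if $\beta<x_i\le1-\beta$. Otherwise $\beta\le2/5$ and $1/2<x_i<3/4$, so $x_i(1-x_i)>3/16>\beta^2$.

\emph{Step 4: the case $x_i>1-\beta$ and $D<1/8$.} Now $\beta>2/5$. Define
\[
z=x+\beta\phi,\qquad \hat f=(z-\one)^+,\qquad \hat g=(Az-\one)^+,\qquad \eta=2\beta D=\tfrac12-\beta .
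\]
We have
\begin{equation}\label{eq:z}
z+Az=\one-p+\beta\sigma e_i .
\end{equation}
Thus $\hat f_i=x_i+\beta-1>0$, and $\hat g_i=0$ because $\beta\sigma\le p_i$. The row sums of $A$ are at most $1$, so $\hat g\le A\hat f$. Where $\hat f_j>0$,
\[
v_j-\hat f_j=1-\beta\psi_j-\beta\phi_j\ge1-2\beta\ge0,
\]
so $\hat f\le v$.

We claim that, for every $k$,
\begin{equation}\label{eq:claim}
\hat g_k+z_k\ge-\min\{p_k,\eta\}=(\eta-p_k)^+-\eta .
\end{equation}
For $k=i$ the left side is positive. For $k\in R$ it equals $\max\{z_k,-p_k\}$, by \eqref{eq:z}. A violation would therefore require $p_k>\eta$ and $z_k<-\eta$. Lemma~\ref{lem:inv}(ii) would then give
\[
\beta|\phi_k|>\eta+x_k>\eta(1+1/D_k)\ge\eta b_k .
\]
But Lemma~\ref{lem:inv}(i) gives $\beta|\phi_k|\le\beta Db_k\le\eta b_k$. This proves \eqref{eq:claim}.

If $\hat f_j>0$, then $x_j>1-\beta=\frac12+\eta$. Multiply \eqref{eq:claim} by $A_{jk}$, sum over $k$, and apply Lemma~\ref{lem:key}. This gives $(A\hat g)_j+(Az)_j\ge-p_j$. By \eqref{eq:z},
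\[
(A\hat g)_j\ge\hat f_j\quad(j\in R),\qquad (A\hat g)_i\ge\hat f_i-\beta D,
\]
where the first inequality is trivial if $\hat f_j=0$.

So $(f,g)=\min\{1,\lambda/\hat f_i\}\,(\hat f,\hat g)$ satisfies \eqref{eq:fg}. Since $\lambda-\hat f_i=1-2\beta-t=4\beta D-t$,
\[
t\,\big(\lambda-(Ag)_i\big)\le t\,\big((4\beta D-t)^++\beta D\big).
\]
If $t\ge4\beta D$, the right side is $t\beta D$, which is at most $D\beta^2$ because $t<\frac34-\beta<\beta$. Otherwise it is
\[
t(5\beta D-t)\le\tfrac{25}4\beta^2D^2\le D\beta^2 .
\]
As $\tau>\beta$, \eqref{eq:goal} holds in both cases.
\end{IEEEproof}

\subsection{Price Cuts}

\begin{IEEEproof}[Proof of (c)]
By (b), it remains to consider $t\ge x_i$. If $\mu_S\ge D$ for all $S$, then $P(t)\le D(2x_i-t)$, so $tP(t)\le Dx_i^2$. This settles two of the cases.
\begin{itemize}
\item If $A=A^T$, then $\mu_S$ is a Schur complement of the positive definite matrix $M$. It equals the minimum of $z^TMz$ over vectors supported on $S\cup\{i\}$ with $z_i=1$. Hence $\mu_S\ge\mu_R=D$.
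\item If $N=2$ and $R=\{j\}$, then $\mu_\emptyset=M_{ii}\ge M_{ii}-M_{ij}M_{ji}/M_{jj}=D$.
\end{itemize}

Now let $N\ge9$ or $s\le1/3$, so that $\bar c\le1/4$. By \eqref{eq:psi}, Lemma~\ref{lem:inv}(iii) and Lemma~\ref{lem:flow},
\[
(1+D_k)|\psi_k|\le\tfrac54(1+D)\le\frac5{4x_i}<\frac{5(1+D_k)x_k}{x_i}.
\]
So $x+\tau\psi\ge0$ for $0\le\tau\le x_i/5$, and \eqref{eq:lin} covers $t\le\frac65x_i$.

For larger $t$, we show that $\mu_S\ge\frac49D$ for every $S$. Define
\[
\pi_n^S=A_{iS}A_{SS}^{n-2}A_{Si}\quad(n\ge2),\qquad m_n=A_{iR}A_{RR}^{n-1}\one\quad(n\ge1),\qquad q=1-\sum_{n\text{ even}}\pi_n^R .
\]
Since $A_{Ri}\le\one-A_{RR}\one$, we have $0\le\pi_n^S\le\pi_n^R\le m_{n-1}-m_n$. In particular, $\sum_n\pi_n^R\le m_1\le1$. Expanding the inverses in Neumann series gives
\[
\sigma_S=1-\sum_{n\ge2}(-1)^n\pi_n^S\ge q,\qquad
\sigma=q+\sum_{n\text{ odd}}\pi_n^R\le2q,
\]
and
\[
\alpha=1-(m_1-m_2)-(m_3-m_4)-\dots\le q .
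\]
Hence $D=\sigma+\alpha c\le\frac94q\le\frac94\mu_S$. For $t\ge\frac65x_i$ it follows that
\[
P(t)\le\tfrac45Dx_i-\tfrac49D\big(t-\tfrac65x_i\big)=\tfrac49D(3x_i-t).
\]
Finally, $\frac49Dt(3x_i-t)\le Dx_i^2$ for all $t$.
\end{IEEEproof}

\section{\textsc{Oligopoly Analysis Above the Threshold}}\label{sec:above}

In this section $u\equiv1$, except for one perturbation argument. As an intermediate device, we allow each AP its own \emph{intercept} $w_j$, so that the WE is $x=(w-p-Ax)^+$. It is unique and continuous under weak interference, as in Lemma~\ref{lem:we}. We again write $P(t)$ for the price at which a given AP carries flow $t>0$. We use three observations.
\begin{enumerate}
\item[O1:] At an OE, $x_j=0$ implies $w_j-(Ax)_j\le0$. Otherwise SP$_j$ could charge a positive price below this number. If its flow stayed at zero, the other flows would not change, which contradicts the WE condition at $j$.
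\item[O2:] If all flows at an OE are positive, the first-order conditions give $p=\DD(0)x$ and $(K+\DD(0))x=w$.
\item[O3:] Suppose that the APs form ordered blocks, and interference between blocks goes only from earlier to later ones. Flows can then be computed block by block, and no deviation affects an earlier block. So $p$ is an OE exactly when it is an OE in each block, with intercepts reduced by the interference from earlier blocks.
\end{enumerate}

\subsection{Nonexistence with Three Providers}

A \emph{chain} consists of APs $1,2,3$ with intercepts $(W,1,1)$ and gains
\[
A_{12}=a,\qquad A_{21}=b,\qquad A_{23}=A_{32}=e .
\]
All other gains are zero.

\begin{lem}[Chain]\label{lem:chain}
Let $a>0$, $0<b<1$ and $a+b<2$. Let $J$ be a compact subset of $\big(\frac a2,\frac a{2-ab}\big)\cap(0,1]$.
\begin{enumerate}
\item[(i)] If $e=0$ and $W\in J$, an OE exists, and every OE has $x_2=W/a$.
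\item[(ii)] For all sufficiently small $e>0$, there is no OE for any $W\in J$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Take $e\ge0$ with $b+e<1$ and $a+b+2e<2$. All flows are at most $1$, so O1 gives $x_2,x_3>0$ at an OE. Let $\zeta=W-p_1-ax_2$, so that $x_1=\zeta^+$.

If $\zeta<0$, AP$_1$ stays unused under small deviations. The first-order conditions of SP$_2$ and SP$_3$ then give $x_2=1/(2+e-e^2)\le1/2$. This contradicts O1 for AP$_1$, because $W>a/2$.

If $\zeta>0$, then O2 applies. At $e=0$ the linear system in O2 is nonsingular and gives
\[
x_1=\frac{(2-ab)W-a}{(2-ab)^2-ab}<0 .
\]
By continuity, $x_1<0$ for all small $e$, uniformly in $W\in J$. This is impossible.

So $\zeta=0$, and O1 gives $p_1=0$ and $x_2=W/a$.

For (i), take the prices $(0,1-W/a,1/2)$. SP$_1$ cannot sell at a positive price, and SP$_3$ is an isolated monopolist. SP$_2$ faces the concave decreasing function $P(t)=1-t-b(W-at)^+$, so its profit is concave. At $t=W/a$ the left derivative of its profit is $1-(2-ab)W/a>0$, and the right derivative is $1-2W/a<0$. These prices are therefore an OE.

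For (ii), let SP$_3$ change its flow by a small amount $\tau$. Then $x_1$ becomes $ae\tau^+/(1-ab)$, and $x_2$ changes by $-e\tau-bx_1$. Hence
\[
P(x_3+\tau)=p_3-(1-e^2)\tau+\frac{abe^2}{1-ab}\,\tau^+ .
\]
The right derivative of SP$_3$'s profit at $x_3>0$ exceeds the left derivative, so $x_3$ is not a maximum.
\end{IEEEproof}

For $0<\delta<1/8$, the values
\begin{equation}\label{eq:src}
a=1+2\delta,\qquad b=1-3\delta,\qquad W=1
\end{equation}
satisfy the lemma with $J=\{1\}$, since $a<2$ and $a(1+b)=2+\delta-6\delta^2>2$.

\begin{thm}[Nonexistence of OE]\label{thm:three}
For every $\varepsilon>0$ and $N\ge3$, there is a market with weak interference and $\rho\le1+\varepsilon$ that has no OE. All cross gains can be taken positive, and the demand can be taken as $u(X)=1-sX$ with $s>0$.
\end{thm}
\begin{IEEEproof}
Take the chain \eqref{eq:src} with small $\delta$ and sufficiently small $e>0$, and add $N-3$ isolated APs. With $u\equiv1$ it has no OE, by Lemma~\ref{lem:chain}(ii).

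Suppose that markets with $u(X)=1-s_nX$, $s_n\to0$, and gains converging to these all had an OE. A price above $1$ can be replaced by $1$ without changing any flow. So a subsequence of these equilibria converges, and by Lemma~\ref{lem:we} its limit is an OE. This contradiction shows that nonexistence survives all sufficiently small changes in $s$ and in the gains.
\end{IEEEproof}

\begin{rem}
The same limiting argument, applied to $(1-1/n)A$, covers the boundary. Weak interference with $\rho=1$ still admits an OE if $A=A^T$, $N=2$ or $N\ge9$.
\end{rem}

\subsection{Hardness of Deciding Existence}

\begin{thm}[NP-Hardness]\label{thm:hard}
Fix $\varepsilon>0$. It is NP-hard to decide whether an OE exists in a market with $u\equiv1$, rational gains, weak interference and $\rho\le1+\varepsilon$.
\end{thm}
\begin{IEEEproof}
We reduce from 3SAT. Fix a rational $\delta$ with $0<\delta<\min\{1/8,\varepsilon/4\}$. Steps 1--3 build a market with unequal intercepts, and Step 4 makes all intercepts equal to $1$.

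\emph{Step 1: variables.} Here two SPs jointly keep a third out of the market. That such limit pricing produces a continuum of equilibria is known from Cumbul and Vir\'ag \cite{CV}. Let
\[
\Theta=1-\frac{\delta^2}{1-\delta^2},\qquad \bar x=\frac1{1+\Theta},\qquad \kappa=\bar x-\tfrac12>0 .
\]
A variable block has APs $0,1,2$, with gains $A_{0k}=A_{k0}=\delta$ for $k=1,2$ and intercepts $(w_0,1,1)$, where $w_0=\delta(\frac12+\bar x)$. We claim that its OE flows are exactly those with
\begin{equation}\label{eq:var}
x_0=0,\qquad x_1,x_2\in[\tfrac12,\bar x],\qquad x_1+x_2=\tfrac12+\bar x .
\end{equation}

At an OE, O1 gives $x_1,x_2>0$. Put $\zeta=w_0-p_0-\delta(x_1+x_2)$. If $\zeta<0$, the first-order conditions give $x_1=x_2=1/2$, contradicting O1 for AP$_0$. If $\zeta>0$, then O2 gives $x_k=\bar x(1-\delta x_0)$ for $k=1,2$, and
\[
(2-2\delta^2-2\delta^2\bar x)x_0=-\delta\kappa<0,
\]
which is impossible. So $\zeta=0$, and O1 gives $p_0=0$ and $x_1+x_2=\frac12+\bar x$.

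For $k=1,2$, SP$_k$ then has $P(x_k)=1-x_k$. The slope of $P$ is $-\Theta$ to the left of $x_k$ and $-1$ to the right. Local optimality says $\Theta x_k\le1-x_k\le x_k$, which is $x_k\in[\frac12,\bar x]$.

Conversely, given \eqref{eq:var}, set $p_0=0$ and $p_k=1-x_k\le1/2$. SP$_0$ cannot sell at a positive price. Neither of APs $1,2$ can drive the other out, so the two slopes above hold globally. Profits are then concave, and these prices are an OE. The claim follows.

Associate APs $1$ and $2$ with a variable and its negation. Call $(x_k-\frac12)/\kappa$ the \emph{value} of the corresponding literal. The two values can be any nonnegative numbers that sum to $1$.

\emph{Step 2: test blocks.} Take a chain with $a=b=\delta$. Fix an interval
\[
J\subset\big(\delta/2,\ \delta/(2-\delta^2)\big)\subset(0,\delta)
\]
that is closed, has positive length and has rational endpoints. Fix a rational $e\in(0,\delta)$ for which Lemma~\ref{lem:chain}(ii) holds. This block has no OE when $W\in J$. We show that it has one when $W\le0$ or $2\delta<W\le1$.

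If $W\le0$, AP$_1$ is never used, and Theorem~\ref{thm:main} applies to the other two APs.

If $2\delta<W\le1$, then $2r_j<w_j\le1$ for all $j$. Also $0<D_j(0)\le1$, because $K$ is symmetric and positive definite. The contraction argument used for \eqref{eq:pos} shows that the system in O2 has a positive solution, and its prices satisfy $p_j\le w_j/2$. Flows never exceed $1$, so an AP charging such a price is always used. Each SP thus faces $P(t)=D_j(0)(2x_j-t)$, and these prices are an OE.

Multiplying the three intercepts by a positive number rescales prices and flows, and does not affect existence.

\emph{Step 3: the formula.} Let $\Lambda$ be the sum of the values of $n\le3$ distinct literals, and let $H$ be either $[\frac14,\frac34]$ or $[0,\frac34]$. Choose finitely many rationals $\nu$ such that each interval $\nu-J$ meets $H$ and these intervals cover $H$. They depend only on $\delta$ and $H$, and they lie in $(0,1)$.

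For each $\nu$, add a test block with intercepts
\[
\theta\,\big(\nu+n/(2\kappa),\ 1,\ 1\big),
\]
where $\theta>0$ is chosen below. Let its AP$_1$ receive gain $\theta/\kappa$ from each of the $n$ literal APs. After this interference is subtracted, its intercepts are $\theta(\nu-\Lambda,1,1)$.

If $\Lambda\in H$, one of these blocks has no OE. If $\Lambda\in\{0,1,2,3\}\setminus H$, then $\Lambda$ is at distance at least $1/4>2\delta$ from $H$. So $\nu-\Lambda\notin(0,2\delta]$ for every $\nu$, and all the blocks have an OE.

Apply this construction to each variable, with $\Lambda$ its value and $H=[\frac14,\frac34]$. Apply it also to each clause, with $\Lambda$ the sum of its literal values and $H=[0,\frac34]$. By O3, a satisfying assignment yields an OE. Conversely, at an OE each variable has one literal of value above $3/4$ and one below $1/4$. Each clause has a literal of value above $1/4$, hence above $3/4$. The literals of high value therefore satisfy the formula.

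Choose $\theta$ inverse-polynomially small, so that all intercepts lie in $(0,1]$ and the gains between blocks total at most $\delta$ at each AP. All row and column sums are then at most $2\delta$.

\emph{Step 4: equal intercepts.} A \emph{source} is a chain with parameters \eqref{eq:src} and $e=0$. All its intercepts are $1$. By Lemma~\ref{lem:chain}(i) it has an OE, and its AP$_2$ carries flow $1/a$ in every OE, where $a=1+2\delta$.

Give each AP $j$ constructed so far $L=\lceil4/\delta\rceil$ private sources. Let it receive gain $a(1-w_j)/L\le\delta/2$ from AP$_2$ of each source, and reset its intercept to $1$. In equilibrium the sources subtract exactly $1-w_j$. By O3, the new market has an OE if and only if the old one does.

In a source, row and column sums are at most $a+\delta/2$, and $r_j+r_j^*\le2-\delta/2$. Every other AP has $r_j\le1+4\delta$ and $r_j^*\le2\delta$. So interference is weak and $\rho\le1+4\delta\le1+\varepsilon$. The construction takes polynomial time.
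\end{IEEEproof}

\begin{rem}
An intercept $w_j$ is equivalent to a marginal cost $1-w_j$. Steps 1--3 therefore show that, with unequal costs, deciding existence is NP-hard for arbitrarily small $\rho>0$. Theorem~\ref{thm:main} thus depends on the APs differing only in their interference, as they do in \cite{ZZ}.
\end{rem}

\section{\textsc{Numerical Illustrations}}\label{sec:num}

Both examples have three APs in a line and $u\equiv1$.

First let $A_{12}=A_{21}=A_{23}=A_{32}=2/5$, so that $\rho=4/5$. The two end APs are complements, since $(K^{-1})_{13}>0$. Theorem~\ref{thm:main} gives $\DD=\operatorname{diag}(17/21,\,17/25,\,17/21)$ and the unique OE
\[
p^*=\Big(\frac8{21},\frac{53}{210},\frac8{21}\Big),\qquad x^*=\Big(\frac8{17},\frac{265}{714},\frac8{17}\Big).
\]

Next take the chain with $a=1.2$, $b=0.7$, $e=0.02$ and $W=1$. Interference is weak and $\rho=1.22$. The system in O2 gives $x_1\approx-0.057<0$, so the proof of Lemma~\ref{lem:chain}(ii) applies and there is no OE. Without AP$_3$, the other two SPs have an equilibrium. A third provider, coupled to them by a gain of only $0.02$, destroys it.

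\section{\textsc{Conclusion}}\label{sec:concl}

With many providers, pure price equilibria are guaranteed up to interference level $1$ and no further. Below that level, and for differentiable concave demand, the equilibrium exists and is unique for $N\ge9$, for $N=2$, and for every $N$ under reciprocity. At any higher level it can fail to exist, and deciding existence is NP-hard, although the users' equilibrium remains unique.

One case below the threshold is not settled here: non-reciprocal interference with $3\le N\le8$ and $-u'(X^*)>1/3$. There Theorem~\ref{thm:main} identifies the only candidate and excludes profitable price increases, but it does not exclude profitable price cuts.

\end{document}
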